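# A Gap Theorem for Differentially Private Interval Observers and Safe Controllers on Compact State Spaces

Claude

*Autonomous unpublished manuscript*

Abstract— **Participants in a monitoring or control system often influence its measurements for as long as it runs. We study the largest shift $\rho$ of every measurement that an observer or controller can hide, in the sense of differential privacy, while meeting a hard specification with certainty over $T$ periods. We consider continuous time-invariant systems with compact state, action and disturbance sets and partial noisy measurements, and we require the specification to hold with a robustness margin. For all but at most two values of the margin, either the specification is infeasible on long horizons even without privacy, or $1/\rho$ grows like $\sqrt T$ and bounded input perturbation is order-optimal, or $1/\rho=O(\log T)$. For interval observers of observable systems with a small margin and no other measurement noise, we determine the growth at all but three interval widths. It is $\sqrt T$, $\log T$ or bounded, with thresholds given by the recurrence structure of the dynamics.**

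## I. Introduction

Traffic, energy and health monitoring systems collect data from the same individuals over long periods. Many of them must also give hard guarantees: a published interval has to contain the true value, or a controlled state has to remain in a safe set. A designer then needs to know how long such a system can operate without exposing its participants.

Differential privacy [1] has been applied to filtering [2] and to feedback control [3], [4]. Degue and Le Ny [5] showed that it is compatible with guaranteed estimation. They add bounded noise to the measurements and treat it as one more disturbance in an interval observer. Later work considered zonotopic estimators [6] and a deterministic notion of privacy [7].

The guarantee of [5] holds on an infinite horizon, provided that a participant's total influence on the measurements is summable. It does not cover a participant who shifts *every* sample by up to $\rho$. This is the situation when the measurement averages $n$ bounded individual signals, so that $\rho$ is proportional to $1/n$. With the bounded noise of Dagan and Kur [8], input perturbation then needs $1/\rho$ of order $\sqrt T$. We ask when a model of the dynamics allows a better architecture, and how much better it can be.

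The main contribution of this article is a gap theorem for nonlinear systems on compact spaces (Theorem 1). Away from two critical values of a robustness margin, a feasible observation or safety problem is of one of two types. Either no architecture improves on the order of input perturbation, or a different architecture needs only $1/\rho=O(\log T)$. Rates such as $T^{1/3}$ or $\log^2T$ cannot occur. The type is decided by a game on connected sets of measurement histories, which involves no privacy parameter.

For observable systems with a small margin and no other measurement noise, Theorem 2 refines this into three regimes for interval observers. It gives matching bounds in $T$, $\epsilon$ and $\delta$ for large $T$, and identifies the critical width above which private operation can continue forever. Both theorems assume $\epsilon\le1$ and $\delta\le\epsilon^2/100$. Their constants depend on the system, and we make no claim of computational efficiency.

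The closest earlier lower bounds concern particular tasks, such as marginals [9], [10], maxima of running sums [11] and counting [12], [13]. Lemma 1 below adapts the fingerprinting method of [9], [10] to a causal setting. Cohen et al. [14] proved a $\log T$ bound for threshold monitoring when $\delta=O(1/\log T)$, and showed that such a restriction is needed under their adjacency relation. Lemma 2 allows a fixed $\delta$ under ours. It combines their nested time windows with interlaced staircases, an idea suggested by Kalton's interlaced graphs [15]. Our constructions also use knowledge sets [16], finite abstractions with a margin [17], a bounded number of updates triggered by threshold tests [18], and the exact release of locally constant quantities [19].

Section II states the problem. Section III proves the gap theorem, and Section IV treats observable systems. Section V gives examples, including the linear models of [5].

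*Notation.* We write $|\cdot|$ for the sup-norm of a vector or of a *word*, that is, a finite sequence of vectors. We write $y_{1:t}=(y_1,\dots,y_t)$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the system, the specification and the margins, but not on $T,\epsilon,\delta$. The phrase "for large $T$" allows a threshold that also depends on $\epsilon$ and $\delta$.

## II. Background

### A. System Model

Let $X$, $\mathcal U$ and $\mathcal W$ be compact metric spaces of states, actions and disturbances, and let $d$ be the metric of $X$. Consider
$$x_t=f(x_{t-1},a_{t-1},w_t),\qquad y_t=h(x_t,w_t)\in\mathbb R^m,\qquad t\ge1, \tag{1}$$
with $f$ and $h$ continuous. The unknown input $w_t\in\mathcal W$ includes process and measurement noise. The action $a_0$ is given, and $x_0$ lies in a given nonempty set $X_0\subset X$.

The *residual* of a transition is
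$$r(x,a,y,x')=\min_{w\in\mathcal W}\max\{d(x',f(x,a,w)),\ |y-h(x',w)|\}. \tag{2}$$
It is 1-Lipschitz in $y$. It is also uniformly continuous in $(x,a,x')$, uniformly in $y$. A state trajectory is *$\eta$-compatible* with given measurements and actions if all its residuals are at most $\eta$. The *margin* $\eta\ge0$ thus bounds additional errors in both equations of (1).

### B. Problem Statement

A *policy* computes $a_t$ as a measurable function of $y_{1:t}$ and a random seed. It is defined for all measurement sequences, including those that fit no trajectory. A specification consists of a closed set $\Sigma\subset X\times\mathcal U$ and a time $t_0\ge1$.

A policy is *$\eta$-safe* on the horizon $T$ if, for all measurements and seeds, we have $(x_t,a_t)\in\Sigma$ whenever $t_0\le t\le T$ and $x_0,\dots,x_t$ is $\eta$-compatible with $x_0\in X_0$.

This covers output feedback control under state and input constraints. It also covers *interval observers of width $W$* for a continuous quantity $\varphi:X\to\mathbb R$. In that case $f$ does not depend on $a$, and
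$$\mathcal U=[\min\varphi,\max\varphi],\qquad \Sigma=\{(x,a):|\varphi(x)-a|\le W/2\}.$$
The action is the center of the published interval.

### C. Differential Privacy

Throughout,
$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon^2/100,\qquad p=\ln(\epsilon/\delta).$$
Hence $e^{-p}\le1/100$ and $p\le\ln(1/\delta)\le2p$.

Since measurements can depend on earlier actions, we use an interactive definition in the style of [11]. An *environment* chooses at each time a pair $(y_t,\tilde y_t)$ as a function of the past actions. The policy receives either all the first entries or all the second entries. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the two resulting laws of the action sequence.

**Definition 1.** *A policy is $\rho$-private if, for every environment with $|y_t-\tilde y_t|\le\rho$ at all times and every event $E$,*
$$\mathbb P(E)\le e^\epsilon\,\tilde{\mathbb P}(E)+\delta .$$
*It is non-interactively $\rho$-private if this holds for the environments that ignore the actions.*

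The second notion is that of [2], [5] with sup-norm adjacency. Our object of study is
$$\rho_\eta(T)=\sup\{\rho:\text{ some }\rho\text{-private policy is }\eta\text{-safe on the horizon }T\},$$
with $\sup\emptyset=0$.

Suppose that the pairs are within $\nu\rho$, for an integer $\nu$. Linear interpolation gives the usual group privacy bound
$$\mathbb P(E)\le e^{\nu\epsilon}\big(\tilde{\mathbb P}(E)+e^{-p}\big). \tag{3}$$
By averaging, (3) also holds for a randomized environment and an event that depends on its randomness. In particular, if the pairs are within $\Delta$, and $\mathbb P(E)\ge1-e^{-p}$ while $\tilde{\mathbb P}(E)\le e^{-p}$, then
$$\rho\le4\Delta\epsilon/p. \tag{4}$$
Indeed, (3) with $\nu=\lceil\Delta/\rho\rceil$ gives $\nu\ge p/(2\epsilon)>2$, and so $\Delta/\rho\ge\nu/2$.

Besides post-processing and adaptive composition [20], we use three published results.

- **(T1)** [5, Theorem 2], extending [21]. Let $\epsilon'>0$ and $0<\delta'<1/2$. Adding iid truncated Laplace noise of magnitude at most $(\Delta/\epsilon')\ln(1+\epsilon'e^{\epsilon'}/(2\delta'))$ to a vector of $\ell_1$-sensitivity $\Delta$ is $(\epsilon',\delta')$-differentially private.
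- **(T2)** [8, Theorem 1.1]. For $k$ large in terms of $\delta$, one can answer $k$ adaptive queries of sensitivity $\rho$ with $(\epsilon,\delta)$-differential privacy by adding iid noise of magnitude $O(\rho\sqrt{k\ln(1/\delta)}/\epsilon)$.
- **(T3)** [20, Section 3.6]. Add Laplace noise of scale $2\rho/\epsilon'$ to a threshold, and of scale $4\rho/\epsilon'$ to each of a sequence of queries of sensitivity $\rho$. The index of the first query to reach the threshold is $\epsilon'$-differentially private.

## III. Design and Limits of Differentially Private Policies

### A. Probing a Policy

A *probing scheme* with parameters $(\ell,\kappa)$ feeds the policy a fixed initial word, possibly empty. It then plays $k$ rounds within the horizon. At the start of a round, it uses its record of the earlier rounds to select

- an $\ell$-Lipschitz path $u\in[0,1]\mapsto y(u)$ of words with a common length at most $\ell$;
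- a rule for ending the round early, and a bit $b$, both functions of the actions taken in the round.

A value $u$ is then supplied and $y(u)$ is fed to the policy. The record receives $u$ and a finite-valued summary of the actions that includes $b$. Given any record of positive probability, we require
$$\mathbb E[b\mid u=1]-\mathbb E[b\mid u=0]\ge\kappa>0 .$$
On other records the scheme uses a constant path and $b=0$.

**Lemma 1.** *If a $\rho$-private policy admits a probing scheme with $k\ge32p/\kappa^2$ rounds, then*
$$\rho\le\frac{23\,\ell\,\epsilon}{\kappa\sqrt{kp}}.$$
*Non-interactive privacy suffices if the paths depend only on the earlier values of $u$ and no round ends early.*

*Proof.* Let $n=\lfloor\kappa\sqrt{k/(32p)}\rfloor\ge1$. Independently for each round $j$, draw $u_j$ uniformly from $\{(i-\frac12)/n:1\le i\le n\}$ and a uniform sign $\sigma_j$. Put $u_j'=u_j+\sigma_j/(2n)$. The environment runs the scheme with $u'_j$ in the record and offers the pair $(y(u_j'),y(u_j))$. These words are within $\ell/(2n)$.

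Under $\tilde{\mathbb P}$, the sign $\sigma_j$ is independent of the past and of $b_j$ jointly. So $\sigma_jb_j$ has conditional mean zero.

Under $\mathbb P$, let $\beta(u)$ be the conditional mean of $b_j$ when $y(u)$ is fed. The conditional mean of $\sigma_jb_j$ is
$$\frac1{2n}\sum_{i=1}^n\Big[\beta\big(\tfrac in\big)-\beta\big(\tfrac{i-1}n\big)\Big]\ge\frac{\kappa}{2n}.$$

Let $E=\{\sum_j\sigma_jb_j\ge k\kappa/(4n)\}$. By the Azuma–Hoeffding inequality, $\tilde{\mathbb P}(E)$ and $1-\mathbb P(E)$ are both at most $\exp(-k\kappa^2/(32n^2))\le e^{-p}$. Now (4) gives $\rho\le2\ell\epsilon/(np)$, and $n\ge\frac12\kappa\sqrt{k/(32p)}$. □

### B. A Game on Connected Components

Fix $0\le\eta<\eta'$, and put $g=(\eta'-\eta)/5$ and $\lambda=\eta+4g$. We may assume $t_0=1$. To arrange this, append to the state a counter that saturates at $t_0$, with distinct values more than $\eta'$ apart, and impose no constraint before saturation.

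Partition $X$ into a finite set $Q$ of *cells*, so that $X_0$ is the union of a subset $Q_0\subset Q$. An action $a$ is *safe* for $B\subset Q$ if $c\times\{a\}\subset\Sigma$ for all $c\in B$. Partition $\mathcal U$ into finitely many Borel classes, so that the actions in one class are safe for the same cells. Choose both partitions so fine that $r$ changes by at most $g$ when $x$, $a$ and $x'$ move within their cells and classes. Let $\bar{\mathcal U}$ be a set of class representatives containing $a_0$. Let $r(c,a,y,c')$ be the infimum of (2) over $x\in c$ and $x'\in c'$.

A *position* is a pair $P=(B,a)$ with $\emptyset\ne B\subset Q$ and $a\in\bar{\mathcal U}$. Given $P$, a string $\alpha=(\alpha_1,\dots,\alpha_{t-1})$ in $\bar{\mathcal U}$ and a word $y$ of length $t$, set $\alpha_0=a$ and define
$$v_\alpha(y,c)=\min_{c_0\in B,\ c_1,\dots,c_t=c}\ \max_{1\le s\le t}r(c_{s-1},\alpha_{s-1},y_s,c_s),\qquad R_\alpha(y)=\{c:v_\alpha(y,c)<\lambda\}.$$
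The function $v_\alpha$ is 1-Lipschitz in $y$. Three facts follow from the definitions.

- **(F1)** An $\eta$-compatible trajectory that starts in a cell of $B$ ends in a cell with $v_\alpha\le\eta$.
- **(F2)** Every state in a cell of $R_\alpha(y)$ ends an $\eta'$-compatible trajectory that starts in a cell of $B$. This holds for any actions in the classes of $\alpha_0,\dots,\alpha_{t-1}$.
- **(F3)** The sets $R$ compose: continuing after an action $a'$ is the same as restarting from the position $(R_\alpha(y),a')$.

Let $\mathcal C$ be a family of subsets of $Q$ that contains $\emptyset$ and is closed under taking subsets. Let $U_\alpha\subset\mathbb R^{mt}$ be the set of words along which none of the $t$ successive sets $R$ belongs to $\mathcal C$. This set is open, so its connected components are open and polygonally connected.

The game $\Gamma(P,\mathcal C)$ is played between Nature and a designer. At move $t$, with $\alpha$ the designer's earlier replies:

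1. Nature chooses a component $D_t$ of $U_\alpha$. If $t>1$, deleting the last letter must map $D_t$ into $D_{t-1}$.
2. The designer chooses an action in $\bar{\mathcal U}$ that is safe for $R_\alpha(y)$ for *every* $y\in D_t$.

A player who cannot move loses, and the designer wins infinite plays. The designer thus has to act safely on the basis of a locally constant function of the data, until the set $R$ enters $\mathcal C$.

Put $\mathcal C_0=\{\emptyset\}$. To obtain $\mathcal C_{i+1}$, add to $\mathcal C_i$ all subsets of every $B$ that has a safe action $a$ for which the designer wins $\Gamma((B,a),\mathcal C_i)$. Since $Q$ is finite, $\mathcal C_{K+1}=\mathcal C_K$ for some $K$. Write $P_0=(Q_0,a_0)$.

### C. The Gap Theorem

**Theorem 1.** *Let $0\le\eta<\eta'$.*

*(a) If the designer wins $\Gamma(P_0,\mathcal C_K)$, then $\rho_\eta(T)\gtrsim\epsilon/\ln(T/\delta)$ for all $T$.*

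*(b) Otherwise $\rho_{\eta'}(T)\lesssim\epsilon/\sqrt{Tp}$ for large $T$. For interval observers, this holds even if only non-interactive privacy is required.*

*Consequently, for each system and specification there are $0\le\eta_1\le\eta_2\le\infty$, independent of $\epsilon$ and $\delta$, such that:*

- *for $\eta<\eta_1$, we have $\rho_\eta(T)\gtrsim\epsilon/\ln(T/\delta)$ for all $T$;*
- *for $\eta_1<\eta<\eta_2$, we have $\rho_\eta(T)\asymp\epsilon/\sqrt{Tp}$ for large $T$, and bounded input perturbation attains this order;*
- *for $\eta>\eta_2$, no policy, private or not, is $\eta$-safe for large $T$.*

*Proof.* **Step 1: the policy in case (a).** The policy works in phases. A phase has a position $P$, an index $i$ and a winning strategy for $\Gamma(P,\mathcal C_i)$. The first phase has $P=P_0$ and $i=K$.

Let $y$ and $\alpha$ be the measurements and the earlier actions of the current phase. At each time, compute
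$$q(y)=\min\Big\{\lambda,\ \min_{B\notin\mathcal C_i}\max_{c\in B}v_\alpha(y,c)\Big\}.$$
This function is 1-Lipschitz. Since $\mathcal C_i$ is closed under taking subsets, for every $\lambda'\le\lambda$ we have
$$q(y)<\lambda'\iff\{c:v_\alpha(y,c)<\lambda'\}\notin\mathcal C_i. \tag{5}$$

Let $\epsilon_0=\epsilon/(2K+2)$. Apply the test (T3) to $q$, with parameter $\epsilon_0$ and threshold $\eta+5g/2$. Clip every noise variable to $[-g/4,g/4]$.

*If there is no alarm,* then $q(y)<\eta+3g$, and the same held at all earlier times of the phase. By (5), $y\in U_\alpha$. The component of $y$ is a legal move of Nature, and the policy plays the reply of the winning strategy.

*If there is an alarm,* then $q(y)\ge\eta+2g$. Compute
$$B'=\{c:v_\alpha(y,c)+\zeta_c\le\eta+g/2\},$$
where the $\zeta_c$ are Laplace variables of scale $|Q|\rho/\epsilon_0$, clipped in the same way. The set $B'$ contains every cell with $v_\alpha\le\eta$. It is contained in $\{c:v_\alpha<\eta+2g\}$, so $B'\in\mathcal C_i$ by (5).

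If $B'$ is empty, play $a_0$ from then on. Otherwise $B'\in\mathcal C_{j+1}\setminus\mathcal C_j$ for some $j<i$. Hence there are $B''\supset B'$ and an action $a$, safe for $B''$, such that the designer wins $\Gamma((B'',a),\mathcal C_j)$. Play $a$ and start a phase with position $(B'',a)$ and index $j$.

There are at most $K+1$ phases. By (F1) and induction over the phases, the cell of every $\eta$-compatible state lies in $R_\alpha(y)$, and at an alarm it lies in $B'$. The policy is therefore $\eta$-safe.

**Step 2: privacy.** Assume $\rho<g$ and fix an environment. Call the list of alarm times and sets $B'$ the *transcript*.

Suppose there has been no alarm in the current phase. Then the word being fed has $q<\eta+3g$ at every prefix. The whole segment between $y$ and $\tilde y$ therefore lies in $U_\alpha$, and the two words have the same component. By induction over time, the actions are the same function of the transcript in both runs: one can always compute them from the first entries $y$.

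Extend this function to all transcripts, using $a_0$ where it is undefined and ending the tests if $B'\notin\mathcal C_i$. The queries in the two runs are then determined by the past transcript and differ by at most $\rho$. Without clipping, the transcript would be $\epsilon$-differentially private, by composition of at most $K+1$ threshold tests and $K+1$ Laplace mechanisms.

There are at most $T+(K+1)(|Q|+1)$ noise variables, each of scale at most $4|Q|\rho/\epsilon_0$. Let $\rho$ be a sufficiently small constant multiple of $\epsilon/\ln(T/\delta)$. Then the probability that any variable is clipped is at most $\delta/4$. Clipping thus adds at most $(1+e^\epsilon)\delta/4\le\delta$ to the privacy inequality. This proves (a).

**Step 3: case (b).** Call a position *bad* if the designer does not win $\Gamma(P,\mathcal C_K)$. The position $P_0$ is bad. Since $\mathcal C_{K+1}=\mathcal C_K$, so is every $(B,a)$ with $B\notin\mathcal C_K$ and $a$ safe for $B$.

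From a bad position, Nature can force a win in a bounded number of moves. Indeed, the designer has finitely many replies at each move. If no bound existed, she could always choose a reply after which there is still no bound, and she would win.

Nature's strategy is thus a finite tree of action strings $\alpha$, each with a component $D_\alpha$ of $U_\alpha$. Choose $y^\alpha\in D_\alpha$ for every node. For every $a\in\bar{\mathcal U}$, choose $y^{\alpha,a}\in D_\alpha$ as follows.

- If $a$ is a legal reply, then $\alpha a$ is a node. Take $y^{\alpha a}$ without its last letter.
- Otherwise take a word such that $a$ is not safe for $R_\alpha(y^{\alpha,a})$.

Join $y^{\alpha,a}$, at $u=0$, to $y^\alpha$, at $u=1$, by a polygonal path in $D_\alpha$. Over all bad positions this gives finitely many paths. Let $\ell$ bound their word lengths and Lipschitz constants. Put $J=2|\bar{\mathcal U}|$ and $\kappa=J^{-\ell}$.

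Consider any $\eta'$-safe policy. Condition on a history of measurements and action classes that leads from $P_0$ to a bad position. Let $\pi(\alpha a\mid y)$ be the probability that the next actions fall in the classes $\alpha a$ when $y$ is fed. We claim that some node $\alpha$ and some $a$ satisfy
$$\pi(\alpha a\mid y^\alpha)-\pi(\alpha a\mid y^{\alpha,a})\ge\kappa. \tag{6}$$

Suppose not. Let $\alpha$ be a node of length $i$ with $\sum_a\pi(\alpha a\mid y^\alpha)\ge J^{-i}$. The root is such a node. Some $a$ has $\pi(\alpha a\mid y^\alpha)\ge2J^{-i-1}$, and hence $\pi(\alpha a\mid y^{\alpha,a})>J^{-i-1}$. By (F2), (F3) and the safety of the policy, $a$ is safe for $R_\alpha(y^{\alpha,a})$. So $\alpha a$ is a node. By causality,
$$\sum_{a'}\pi(\alpha aa'\mid y^{\alpha a})=\pi(\alpha a\mid y^{\alpha,a})>J^{-i-1}.$$
Repeating the argument gives an infinite branch in a finite tree. This proves (6).

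A probing round uses the path of a pair $(\alpha,a)$ that satisfies (6). It ends early if an action class departs from $\alpha a$. We set $b=1$ if the classes are exactly $\alpha a$, and we record the classes.

Since the path lies in $U_\alpha$, the set $R$ at the end of the round is outside $\mathcal C_K$. The last action is safe for that set, so the new position is bad again. We can thus play $\lfloor T/\ell\rfloor$ rounds, and Lemma 1 proves the first assertion of (b).

**Step 4: interval observers.** If $\eta'$-safe observers fail to exist on some horizon, there is nothing to prove. Otherwise every set $R$ reached from $Q_0$ has a safe action, by (F2). The sets $R$ no longer depend on the actions, and we write $R^B(y)$ for the set reached from $B$.

Let $B$ be $Q_0$ or a reached set outside $\mathcal C_K$. Take a leaf of Nature's tree for $B$, with component $D$. No action is safe for $\bigcup_{y\in D}R^B(y)$. Hence the counter is saturated, and $\varphi$ varies by more than $W$ on these cells. We obtain a polygonal path $y^B(u)$ in $D$ and states $x^0,x^1$ such that
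$$R^B(y^B(u))\notin\mathcal C_K\ \text{ for all }u,\qquad x^i\text{ lies in a cell of }R^B(y^B(i)),\qquad \varphi(x^1)-\varphi(x^0)>W. \tag{7}$$
Let $b$ indicate that the last interval of the round contains $\varphi(x^1)$. This gives a probing scheme with $\kappa=1$. Its paths ignore the actions and no round ends early, which completes (b).

**Step 5: the thresholds.** Let $\eta_1$ be the supremum of the margins at which the conclusion of (a) holds. Let $\eta_2$ be the supremum of those at which safe policies exist on all horizons. Both properties persist when the margin decreases, and $\eta_1\le\eta_2$.

If $\eta>\eta_1$, apply the alternative to a pair of margins $\eta''<\eta$ with $\eta''>\eta_1$. Case (a) is excluded, so $\rho_\eta(T)\lesssim\epsilon/\sqrt{Tp}$.

If $\eta<\eta'<\eta_2$, perturb the $mT$ measured numbers by the noise of (T2), with magnitude at most $\eta'-\eta$. Pass the result to any $\eta'$-safe policy. The combination is $\eta$-safe, and it is $\rho$-private with $\rho\gtrsim\epsilon/\sqrt{Tp}$. □

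## IV. Design of Interval Observers for Observable Systems

We now fix an interval observer problem and separate logarithmic from bounded growth.

**Assumption 1.** *The map $h$ does not depend on $w$, and $X_0=X$. For some $N\ge1$, any two trajectories of (1) with the same $y_{1:N}$ have the same $x_N$. The specification starts at $t_0=N$.*

The process disturbances remain arbitrary, and the measurement noise is now the one allowed by the margin.

For $\gamma>0$, let $G_\gamma$ be the directed graph on $X$ with an edge $x\to x'$ whenever $d(x',f(x,w))\le\gamma$ for some $w$. Such graphs underlie the theory of chain recurrence and its cyclic decomposition [22], [23].

A *$\gamma$-fork* is a pair of walks of equal positive length that start at the same vertex and stay in its strongly connected component. Its *gap* is the absolute difference between the values of $\varphi$ at the two endpoints. The fork is *flexible* if its two walks are joined by a finite sequence of such walks, with consecutive ones within $\gamma$ at each time. Define

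- $W_1(\gamma)$, the supremum of the gaps of flexible $\gamma$-forks;
- $W_2(\gamma)$, the supremum of the gaps of all $\gamma$-forks;
- $W_3(\gamma)$, the oscillation of $\varphi$ over the endpoints of walks of length $N$ in $G_\gamma$.

These functions are nondecreasing. Let $W_1\le W_2\le W_3$ be their limits as $\gamma\downarrow0$. If $W>W_3$ and the margin is small, a constant interval suffices.

We first show that even a single alarm has a cost that grows with the horizon.

**Lemma 2.** *A causal randomized rule reads $q\in[0,1]^k$ and raises an alarm at a time $\tau\in\{1,\dots,k,\infty\}$. Suppose that $\mathbb P(\tau\le t)=0$ whenever $q_{1:t}=0$, and that $\mathbb P(\tau\le t)\ge1/2$ whenever $q_t=1$. Suppose also that $\tau$ is $(\epsilon,\delta)$-differentially private for inputs within $\rho'$ in sup-norm. If $L=\lfloor(\log_2k)/16\rfloor\ge2$, then $\rho'<\epsilon/(L-1)$.*

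*Proof.* Put $\beta=\lceil1/\epsilon\rceil\rho'$, and suppose that $\beta(L-1)\ge1$. By (3), inputs within $\beta$ satisfy
$$\mathbb P(E)\le e^2\big(\tilde{\mathbb P}(E)+1/100\big). \tag{8}$$

Identify the first $2^{16L}$ times with the binary strings of length $16L$, in lexicographic order. Let $z(s,t)$ be the number of zeros in the longest common prefix of $s$ and $t$. Draw a string $\theta$ with independent digits, each equal to $0$ with probability $1/16$.

For $i\in\{0,1\}$, let $[j]_i$ be the largest integer at most $j$ with parity $i$. Define two inputs, equal to zero at any later times, by
$$q^{\theta,i}_s=\psi\big([z(s,\theta)]_i\big),\qquad\psi(j)=\min\{1,\beta\max(j,0)\}.$$
They are within $\beta$ of each other.

For $s\le t\le\theta$ we have $z(s,\theta)=\min\{z(s,t),z(t,\theta)\}$. Hence the prefix of $q^{\theta,i}$ up to time $t$ depends only on $t$ and on $j=[z(t,\theta)]_i$, whose parity identifies $i$. Let $\pi(t,j)$ be the probability that $\tau=t$ on this prefix. Note that $\pi(t,-1)=0$. Put
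$$S_0=\mathbb E\sum_{t\le\theta}\pi\big(t,z(t,\theta)\big),\qquad S_1=\mathbb E\sum_{t\le\theta}\pi\big(t,z(t,\theta)-1\big).$$

The quantity $S_0+S_1$ is the sum, over the two inputs, of the probability that $\tau\le\theta$. Both inputs equal $1$ at time $\theta$ if $\theta$ has at least $L$ zeros. This event has probability at least $1/2$, since $L$ is a median of the binomial law. So
$$S_0+S_1\ge1/2. \tag{9}$$

Apply (8) to the event $\{\tau\le\theta,\ z(\tau,\theta)\equiv i \bmod 2\}$, with $q^{\theta,i}$ as the first input and $q^{\theta,1-i}$ as the second. Summing over $i$ and averaging over $\theta$ gives
$$S_0\le e^2(S_1+2/100). \tag{10}$$

Finally, let $m_j(t)=\mathbb P(\theta\ge t,\ z(t,\theta)=j)$. If $t$ has at most $j$ zeros, then $m_{j+1}(t)=0$. Otherwise, consider the event that $\theta$ agrees with $t$ before the $(j+1)$-th zero of $t$. To have $z(t,\theta)=j+1$, this event must occur and the next digit of $\theta$ must be $0$. If the next digit is $1$ instead, then $\theta>t$ and $z(t,\theta)=j$. Hence $m_{j+1}(t)\le m_j(t)/15$, and
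$$S_1=\sum_t\sum_{j\ge0}\pi(t,j)\,m_{j+1}(t)\le S_0/15 .$$
With (10), this gives $S_0<0.3$ and $S_0+S_1<0.32$, contradicting (9). So $\rho'/\epsilon\le\beta<1/(L-1)$. □

**Theorem 2.** *Let Assumption 1 hold, and fix a width $W>0$. For every sufficiently small margin $\eta>0$ and for large $T$,*
$$\rho_\eta(T)\asymp\begin{cases}\epsilon/\sqrt{Tp}&\text{if }W<W_1,\\ \epsilon/\ln T&\text{if }W_1<W<W_2,\\ \epsilon/p&\text{if }W_2<W<W_3.\end{cases}$$
*In the last case a single observer works for $T=\infty$. All three upper bounds hold even if only non-interactive privacy is required.*

*Proof.* Choose $\gamma$ arbitrarily in the first case, with $W_1(\gamma)<W$ in the second, and with $W_2(\gamma)<W$ in the third. Choose $0<\mu\le\gamma/4$ so that $d(x,x')\le\mu$ implies
$$d(f(x,w),f(x',w))\le\gamma/2\ \text{ for all }w,\qquad|\varphi(x)-\varphi(x')|\le W .$$
By compactness and Assumption 1, there is $0<\bar\eta\le\gamma/4$ with the following property. For each word $Y$ of length $N$, the set $Z(Y)$ of endpoints of $2\bar\eta$-compatible trajectories satisfies
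$$\operatorname{diam}Z(Y)\le\mu. \tag{11}$$
In particular, non-private $\bar\eta$-safe observers exist on all horizons. Let $0<\eta<\bar\eta$ and $\bar h=\max|h|$.

**Case $W<W_1$.** Input perturbation gives the lower bound on $\rho_\eta$, as in Step 5.

For the upper bound, choose $\gamma'\le\eta$ so that states within $\gamma'$ have outputs within $\eta$. Take a flexible $\gamma'$-fork with gap greater than $W$, starting at $x$. Let $y(u)$ be the polygonal path through the output words of its successive walks. Every $y(u)$ is $\eta$-compatible with one of these finitely many walks, and that walk can be continued back to $x$.

Begin with the output of a closed walk at $x$ of length at least $N$. In each round, feed the output of the return walk left from the previous round, followed by $y(u)$. With $b$ as in Step 4, Lemma 1 applies with $\kappa=1$.

**Case $W_1<W<W_2$, lower bound.** We show that the designer wins the game of Theorem 1 with $\eta'=\bar\eta$. Suppose not, and use the paths in (7).

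Consider the finite directed graph of the sets obtained from $Q_0$ by one or more moves $B\to R^B(y^B(u))$. Regard these sets as subsets of $X$. They are reached after at least $N$ steps, so (F2) and (11) show that their diameters are at most $\mu$.

For any move $B\to B'$ and any $x'\in B'$, (F2) gives an $\bar\eta$-compatible trajectory from some state of $B$ to $x'$. If we replace its first state by any $x\in B$, we obtain a walk in $G_\gamma$.

Choose $B$ in a terminal strongly connected component of the finite graph, and fix $x\in B$. Every move from $B$ can be followed by moves back to $B$. The walks just constructed from $x$ therefore stay in the strongly connected component of $x$ in $G_\gamma$.

Suppose that $|y^B(u)-y^B(u')|\le\bar\eta$. Extend the two underlying trajectories backwards along a word that reaches $B$. They are then $2\bar\eta$-compatible with one and the same word. By (11), the two walks stay within $\mu$ of each other. A fine grid of values of $u$, with endpoints $x^0$ and $x^1$, now gives a flexible $\gamma$-fork with gap greater than $W$. This contradicts $W_1(\gamma)<W$.

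Theorem 1(a) applies, and $\ln(T/\delta)\le2\ln T$ for large $T$.

**Case $W_1<W<W_2$, upper bound.** Take an $\eta$-fork with gap greater than $W$. Let $y^0,y^1$ be its output words and $x^0,x^1$ its endpoints. We turn any safe private observer into an alarm rule.

Begin with the output of a closed walk of length at least $N$ at the starting vertex. On reading $q_j$, draw a fair bit $\omega_j$ and feed $(1-q_j)y^{\omega_j}$. Raise the alarm if the current interval misses $\varphi(x^{\omega_j})$. Then feed the output of a fixed walk from $x^{\omega_j}$ back to the starting vertex.

If $q_{1:j}=0$, the measurements come from an $\eta$-compatible trajectory, and there is no alarm. If $q_j=1$, the interval is independent of $\omega_j$ and contains at most one of the two values. An alarm then occurs by round $j$ with probability at least $1/2$. The rule is private for $\rho'=\rho/\bar h$, and the number of rounds is proportional to $T$. Lemma 2 gives $\rho\lesssim\epsilon/\ln T$.

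**Case $W_2<W<W_3$.** Two walks of length $N$ in $G_\eta$ end at values of $\varphi$ more than $W$ apart. Their outputs are within $2\bar h$, so (4) gives $\rho\lesssim\epsilon/p$. It remains to construct the observer.

Call $x$ *returning* if it lies on a closed walk of $G_{\gamma/2}$. The period of its component in $G_\gamma$ is the greatest common divisor of the lengths of the closed walks there. Let $[x]$ be its cyclic class, that is, the set of vertices of the component reached from $x$ by walks whose length is a multiple of the period. We need three facts about a returning state $x$.

1. *The oscillation of $\varphi$ on $[x]$ is at most $W$.* At each vertex, all large multiples of the period are lengths of closed walks. So any two vertices of $[x]$ are the endpoints of a $\gamma$-fork.
2. *The class $[x]$ contains every $x'$ with $d(x,x')\le\mu$.* Follow the closed walk twice and replace the middle occurrence of $x$ by $x'$.
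3. *The period divides $\Lambda=n_0!$*, where $n_0$ is such that any $n_0+1$ points of $X$ include two within $\mu$. Indeed, take $n_0+1$ successive points of the repeated closed walk. Redirecting one edge gives a closed walk in $G_\gamma$ of length at most $n_0$.

Clip the measured coordinates to $[-\bar h-\eta,\bar h+\eta]$. This does not change compatible data. For $t\ge N$, let $Y_t=y_{t-N+1:t}$ and
$$n_t=\min\big(\{\eta\}\cup\{|Y_t-Y_s|:N\le s<t,\ s\equiv t \bmod\Lambda\}\big).$$
Add truncated Laplace noise of magnitude at most $\eta/4$ to $(n_t,Y_t)$. Call $t$ *fresh* if the noisy value of $n_t$ exceeds $\eta/2$. The times $N,\dots,N+\Lambda-1$ are always fresh. The observer acts as follows.

- At a fresh time, it rounds the noisy window to a point $\hat Y_t$ of a finite grid, so that $|\hat Y_t-Y_t|\le\eta$. It publishes an interval of width $W$ that covers $\varphi$ on $Z(\hat Y_t)$ and on the classes of all returning states of $Z(\hat Y_t)$.
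- At any other time, it repeats the interval of time $t-\Lambda$.

The interval at a fresh time exists. If $Z(\hat Y_t)$ contains a returning state, then everything to be covered lies in one class, by (11) and fact 2, and fact 1 applies. Otherwise (11) suffices.

To check safety, take an $\eta$-compatible trajectory. At a fresh time, $x_t\in Z(\hat Y_t)$. At any other time $n_t<\eta$, so (11) gives an earlier $s\equiv t \bmod\Lambda$ with $d(x_s,x_t)\le\mu$. Then $x_s,\dots,x_{t-1},x_s$ is a closed walk of $G_{\gamma/2}$. By facts 2 and 3, $x_{t-\Lambda}$ is returning and $x_t\in[x_s]=[x_{t-\Lambda}]$. Repeating this back to the last fresh time $t'\equiv t \bmod\Lambda$ gives $x_t\in[x_{t'}]$. The interval published at $t'$ covers this class.

To check privacy, note that a fresh time requires $n_t>\eta/4$. Within one residue class, the windows at such times are pairwise more than $\eta/4$ apart in a bounded cube. Every measurement sequence therefore has at most $M$ such times, where $M$ does not depend on $T$, $\epsilon$ or $\delta$.

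Against any environment, all but at most $2M$ steps thus return "not fresh" with certainty in both runs. Whether a step is exceptional is determined by the earlier releases. Each exceptional step processes a vector of $\ell_1$-sensitivity at most $(mN+2)\rho$.

Apply (T1) with parameters $(\epsilon/(2M),\delta/(2M))$. The noise has magnitude at most $4M(mN+2)\rho p/\epsilon$, which is at most $\eta/4$ for some $\rho\gtrsim\epsilon/p$. Composition over the $2M$ exceptional steps proves privacy on the infinite horizon. □

## V. Examples

Consider first the linear models of [5],
$$x_t=Ax_{t-1}+w_t,\qquad y_t=Cx_t+v_t,\qquad\varphi(x)=\Phi x\in\mathbb R,$$
with $\underline w\le w_t\le\overline w$, and with $v_t$ and $x_0$ in given boxes. Define the open-loop width
$$W_{\rm ol}=\sum_{j\ge0}\sum_i|(\Phi A^j)_i|\,(\overline w_i-\underline w_i)\in[0,\infty].$$

**Corollary 1.** *Let $W<W_{\rm ol}$. Every non-interactively $\rho$-private interval observer that has width $W$ for $t_0\le t\le T$ satisfies $\rho\lesssim\epsilon/\sqrt{Tp}$ for large $T$. No margin, stability or compactness assumption is needed.*

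*Proof.* Choose a partial sum of the series that exceeds $W$. There are two admissible disturbance words of that length whose effects on the final value of $\Phi x$ differ by more than $W$. Interpolate linearly between them, keeping $x_0$ and $v$ fixed. In each round, the measurements are affine in $u$, with a slope that does not depend on the current state. Lemma 1 applies with $\kappa=1$. □

If $A$ is Schur stable, any width above $W_{\rm ol}$ is achieved after a transient without reading the data. So every fixed improvement on the open-loop width forces $1/\rho$ to grow at least like $\sqrt T$. In the market model of [5], $\Phi A=\Phi$ and $W_{\rm ol}=\infty$, so the corollary applies to every finite width.

An $\ell_s$ ball of radius $\rho$ in $\mathbb R^{mT}$ contains the sup-norm ball of radius $\rho(mT)^{-1/s}$. Hence, for $W<W_{\rm ol}$ and our range of $\epsilon$ and $\delta$, the infinite-horizon guarantee of [5] cannot be extended to $\ell_s$ adjacency for any $s>2$.

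All three regimes of Theorem 2 occur on $X=[0,1]$, with $h(x)=\varphi(x)=x$, $N=1$ and any $0<W<1$.

| Dynamics | $(W_1,W_2,W_3)$ | Order of $1/\rho_\eta(T)$ |
|---|---|---|
| $x_t=x_{t-1}/2+w_t,\ w_t\in[0,\frac12]$ | $(1,1,1)$ | $\sqrt{Tp}/\epsilon$ |
| $x_t=x_{t-1}/2+w_t,\ w_t\in\{0,\frac12\}$ | $(0,1,1)$ | $(\ln T)/\epsilon$ |
| $x_t=x_{t-1}^2$ | $(0,0,1)$ | $p/\epsilon$ |

In the first two rows, $G_\gamma$ is strongly connected and has a loop, so $W_2=1$. In the first row, the walks $x_t=u(1-2^{-t})$ give flexible forks with gaps tending to $1$.

In the second row, for $\gamma<1/7$, two walks within $\gamma$ of each other use the same disturbances. The endpoints of a flexible fork therefore differ by at most $4\gamma$. The first two systems have the same long-run range of states, yet their privacy costs differ exponentially.

In the third row, for $\gamma<1/4$, let $x_\gamma$ be the smaller root of $x-x^2=\gamma$. Walks cannot leave $[0,x_\gamma]$, and they decrease strictly on $(x_\gamma,1-x_\gamma)$. Each component containing a closed walk thus lies in one of the two end intervals, and $W_2=0$.

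## VI. Conclusion

We have studied hard guarantees under differential privacy when a participant can affect every measurement. For continuous systems on compact spaces and noncritical margins, either bounded input perturbation is order-optimal for a feasible specification, or the dependence on the horizon can be reduced from $\sqrt T$ to at most $\log T$. Under Assumption 1 and for small margins, thresholds determined by the dynamics separate the $\sqrt T$, $\log T$ and horizon-free regimes of interval estimation.

The results do not cover the critical margins and widths. Without Assumption 1, we have not determined which rates below $\log T$ are possible. Efficient methods for solving the component game also remain to be found.
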